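# Efficient Partial Sparse Recovery under Adversarial Erasures and Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the design matrix of a regression problem is sparse, an adversary can hide a coefficient by deleting the few samples that involve it. Kelner, Koehler, Meka and Rohatgi showed that for sparse random designs most coefficients of a sparse signal remain identifiable, and asked for an efficient algorithm that recovers them. We show that one linear program suffices. Suppose each feature occurs in $d$ samples on average, $b$ samples are erased, and $f$ more are corrupted at unknown positions. The program recovers all but $(1+\varepsilon)(b+2f)/d$ coefficients, for $b+2f$ up to a small constant fraction of the sample size. This count is sharp, and the sample size and noise sensitivity are optimal up to constants. For sparser signals, we also attain the sharp count at every erasure fraction below one.

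## 1 Introduction

Sparse linear regression asks for an $s$-sparse vector in $\mathbb R^n$ from far fewer than $n$ linear samples. For dense random designs, convex programming succeeds with $O(s\log(en/s))$ samples [5]. It continues to succeed if an adversary deletes a small fraction of the samples [6] or corrupts their responses [9, 12].

Many designs are sparse, in the sense that each feature is present in only a few samples. Without an adversary this does little harm, and $\ell_1$ minimization works for expander matrices [3] and for sparse Bernoulli matrices [1]. With an adversary, full recovery is impossible, because deleting every sample that contains a feature removes all information about its coefficient. The best one can hope for is that the damage stays local.

Kelner, Koehler, Meka and Rohatgi [10] introduced this problem of *partial sparse recovery* and used it to prove lower bounds for the preconditioned Lasso. They showed that after $b$ adversarial erasures from a sparse Bernoulli design, all but $2b$ coefficients are stably identifiable. Without noise, they reduce this count to $O(b/d)$, where $d$ is the expected number of ones in a column. Their procedure finds the lost coefficients by exhaustive search and the remaining ones by $\ell_0$ minimization. They left the existence of an efficient algorithm as an open question [10, Section 1.3].

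Over the binary field, Spielman's error-reduction codes [13] have a similar property: a few wrong parity checks leave only a few wrong bits. The real-valued problem has an additional difficulty. The lost coefficients and corrupted responses can be arbitrarily large, and their size must not enter the error on the other coefficients.

**Our Contributions.** We answer the question of [10]. We show that $\ell_1$-penalized least absolute deviations, known as the LAD-Lasso [15], confines its errors to a small set of coefficients. This set depends only on the design and on which samples were attacked. In the case of erasures it can be listed in linear time.

Our guarantee also improves on what was known with unlimited computation. The number of coefficients lost in the presence of noise drops from $2b$ to $(1+\varepsilon)b/d$. The admissible sparsity and number of erasures both reach their optimal orders. The signal need only be approximately sparse, and the adversary may also corrupt responses.

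We then consider erasure fractions close to one. For sufficiently sparse signals we give an efficient decoder that loses the asymptotically minimal number of coefficients. For denser signals we show that this minimal number is strictly larger, and we determine it. That last result is information-theoretic only.

## 2 Setup

### 2.1 Notation

Logarithms are natural. Throughout, $n\ge m\ge 3$, $1\le s\le n$, $0<p\le 1/2$, and $M\in\{0,1\}^{m\times n}$ has independent Bernoulli$(p)$ entries. We set
$$d=pm,\qquad \nu=\frac{d}{\sqrt{1+ps}}.$$
For a set $R$ of rows, $M_R$ is the corresponding submatrix. For a vector $x$, we write $x_S$ for $x$ with its entries outside $S$ set to zero, and $\sigma_s(x)=\min_{|S|\le s}\|x_{S^c}\|_1$.

For a set $S$ of columns, $N(S)$ is the set of rows having a one in some column of $S$. The number of *collisions* in $S$ is
$$\operatorname{col}(S)=\sum_{i\in S}|N(i)|-|N(S)|.$$
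For any ordering of $S$, this counts the ones in these columns whose row already has a one in an earlier column of $S$.

### 2.2 Problem Statement

An adversary sees $M$. It chooses a signal $x\in\mathbb R^n$, a set $B$ of *erased* rows, and a disjoint set $F$ of *corrupted* rows. The learner receives $M$, $B$ and
$$y=M_{B^c}\,x+r.$$
The entries of $r$ on $F$ are arbitrary, and the learner does not know $F$. The remaining entries form the noise vector $r_{F^c}$. The goal is to estimate $x$ outside a small *exceptional set* $C$, which may depend on $M,B,F$ but not on $x$ or $r$. The model of [10] is the case $F=\emptyset$.

We first state our two algorithmic results informally. Theorems 9 and 13 are the precise versions.

**Theorem 1.** *Fix $\varepsilon>0$. Suppose $d\gtrsim\log n$ and $m\gtrsim s\log(en/s)$. With high probability, whenever $|B|+2|F|$ is at most a small constant times $m$, a linear program stably recovers $x$ outside a set of size at most $(1+\varepsilon)(|B|+2|F|)/d$.*

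**Theorem 2.** *Fix $\varepsilon>0$ and $\beta<1$. Suppose $d\gtrsim\log n$ and $s\lesssim m/d$. With high probability, after any $\beta m$ erasures, we can stably recover $x$ in polynomial time outside a set of size at most $(1+\varepsilon)\frac md\log\frac1{1-\beta}$.*

Section 6 shows that both counts are sharp. The earlier result reads as follows.

**Theorem 3** ([10, Theorem 1.4], informal)**.** *Let $d=\Theta(\log^2n)$. With high probability, for every $B$ with $|B|\le m/\operatorname{polylog}(n)$ there is a set $C$ with $|C|\le2|B|$ such that every $m/\operatorname{polylog}(n)$-sparse vector $x$ satisfies*
$$\|x_{C^c}\|_2\le\operatorname{poly}(n)\,\|M_{B^c}x\|_\infty .$$

**Decoding:** Our estimator is the following linear program.

> **Algorithm 1: $\ell_1$ decoding.**
> *Input:* $M$, $B$, $y$, and $\mu>0$.
> *Output:* any minimizer $\hat x$ of $\;\|M_{B^c}z-y\|_1+\mu\|z\|_1$.

To describe the exceptional set, we associate with $B,F,C$ the row weights
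$$w_j=\begin{cases}1,& j\in B,\\ 2,& j\in (F\cup N(C))\setminus B,\\ 0,&\text{otherwise.}\end{cases}\tag{2.1}$$
Thus a surviving row that contains a lost coefficient is treated as corrupted.

> **Algorithm 2: Peeling.**
> *Input:* $M$, $B$, $F$, and $\gamma\in(0,1)$.
> Start with $C=\emptyset$. While some $i\notin C$ has $\sum_{j\in N(i)}w_j>(1-\gamma)d$, add $i$ to $C$ and update $w$.
> *Output:* $C$.

Each weight changes at most once. By maintaining the column sums, Algorithm 2 runs in time linear in $n$ plus the number of ones in $M$. If $F=\emptyset$, the learner can run it to find out which estimates to trust. Otherwise it is used only in the analysis. Closure operations of this kind are standard for expanders in proof complexity; see, for example, [2].

## 3 Confining the Damage

### 3.1 The Size of the Exceptional Set

We need the usual expansion property of random graphs. Let $g(t)=m(1-(1-p)^t)$.

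**Lemma 4.** *Let $\eta\in(0,1)$, $A\ge1$ and $d\ge24A\eta^{-2}\log n$. With probability at least $1-1/n$, every set $S$ of $t\le A/p$ columns satisfies*
$$\big||N(S)|-g(t)\big|\le\eta\, g(t).\tag{3.1}$$
*On this event, every column has at most $(1+\eta)d$ ones, and every such $S$ satisfies*
$$\operatorname{col}(S)\le\Big(2\eta+\frac{p(t-1)}2\Big)dt.\tag{3.2}$$

*Proof.* The variable $|N(S)|$ is binomial with mean $g(t)\ge m(1-e^{-pt})\ge dt/(2A)$. By the Chernoff bound, (3.1) fails with probability at most $2\exp(-\eta^2dt/(6A))\le2n^{-4t}$. A union bound gives total failure probability at most $2\sum_{t\ge1}n^{-3t}\le1/n$.

The degree bound is the case $t=1$. Combining it with (3.1) and the inequality $g(t)\ge dt(1-p(t-1)/2)$ gives (3.2). ∎

Adding a column to $C$ increases some weights, so peeling could in principle cascade. Expansion rules this out.

**Lemma 5.** *Let $\varepsilon\in(0,1]$ and $\gamma=\varepsilon/4$, and let $\eta,\alpha>0$ satisfy $4\eta+2\alpha\le\gamma$. Suppose the event of Lemma 4 holds with $A=1$. If $W:=|B|+2|F|\le\alpha m$, then Algorithm 2 returns a set with*
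$$|C|\le(1+\varepsilon)W/d,$$
*and at most $5\alpha m$ of the final weights are nonzero.*

*Proof.* Suppose the algorithm adds at least $t=\lfloor(1+\varepsilon)W/d\rfloor+1$ columns, and let $S$ consist of the first $t$. Then $p(t-1)\le2\alpha$ and $pt\le1$, so (3.2) gives $\operatorname{col}(S)\le(2\eta+\alpha)dt$.

Consider a row $j\in N(i)$ at the moment $i\in S$ is added. If $j$ meets no earlier column of $S$, it still has its initial weight. This happens at most once for each row, and the initial weights sum to $W$. Otherwise the pair $(i,j)$ is a collision, and $w_j\le2$. Summing over the $t$ additions,
$$(1-\gamma)dt<W+2\operatorname{col}(S)\le W+\gamma dt.$$
Hence $t<W/((1-\varepsilon/2)d)\le(1+\varepsilon)W/d$, a contradiction.

The number of nonzero weights is at most $W+(1+\eta)d|C|\le5W$. ∎

### 3.2 Bounding the Decoding Error

The standard analysis of an $\ell_1$ program compares the minimizer with the true signal. Here that would bring in the errors on $C$, which are unbounded. We compare it instead with a vector that makes the same errors on $C$ and no others.

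**Lemma 6.** *Let $w$ be given by (2.1). Suppose that for every $h\in\mathbb R^n$ vanishing on $C$ and every $S$ with $|S|\le s$,*
$$\sum_{j=1}^m(1-w_j)\,|(Mh)_j|\;\ge\;2\mu\|h_S\|_1-\frac\mu2\|h\|_1.\tag{3.3}$$
*Then for all $x$ and $r$, every output of Algorithm 1 satisfies*
$$\|(\hat x-x)_{C^c}\|_1\le4\,\sigma_s(x_{C^c})+\frac4\mu\,\|r_{F^c}\|_1.\tag{3.4}$$

*Proof.* Let $h=(\hat x-x)_{C^c}$ and $z=\hat x-h$. Thus $z$ agrees with $\hat x$ on $C$ and with $x$ elsewhere. We bound from below the change in each term of the objective when $z$ is replaced by $\hat x$.

- If $w_j=0$, then $j\notin F\cup N(C)$, so $(Mz)_j=(Mx)_j$. The change is $|(Mh)_j-r_j|-|r_j|\ge|(Mh)_j|-2|r_j|$.
- If $w_j=1$, the row is absent from the objective.
- If $w_j=2$, the change is at least $-|(Mh)_j|$ by the triangle inequality.

Let $S$ index the $s$ largest entries of $x_{C^c}$ in absolute value. Then
$$\|\hat x\|_1-\|z\|_1=\|x_{C^c}+h\|_1-\|x_{C^c}\|_1\ge\|h\|_1-2\|h_S\|_1-2\sigma_s(x_{C^c}).$$
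The total change is nonpositive because $\hat x$ is a minimizer. Adding these bounds and applying (3.3), we obtain
$$0\ge\frac\mu2\|h\|_1-2\|r_{F^c}\|_1-2\mu\,\sigma_s(x_{C^c}).\qquad∎$$

## 4 Erasures and Corruptions at Optimal Sparsity

We now verify (3.3) for the output of Algorithm 2. Counting collisions is not enough, since for $s\gg1/p$ a typical row meets the support of the signal many times. We work instead with the norm
$$\Phi(h)=\mathbb E\|Mh\|_1=m\,\mathbb E|\langle\xi,h\rangle|,$$
where $\xi$ is a vector of independent Bernoulli$(p)$ variables.

### 4.1 Large and Small Coordinates

We split $h$ into two parts. The effect of its large coordinates on the weighted rows is controlled by peeling. The effect of its small coordinates is too evenly spread to concentrate on a few rows. Such splittings are classical for sums of independent variables; see [16].

**Lemma 7.** *Let $\kappa\in(0,1/4]$ and $L=2/\kappa$. For every $h$ there is a set $H$ such that $u=h_H$ and $v=h_{H^c}$ satisfy*
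$$\|u\|_1\le\frac{\Phi(h)}{(1-\kappa)d},\qquad\Phi(v)\le2\Phi(h),$$
$$\mathbb E\langle\xi,v\rangle^2\le\frac{2L^2\Phi(h)^2}{m^2},\qquad\|v\|_2^2\le\frac{2L^2\Phi(h)^2}{dm}.$$
*Consequently, for every $S$ with $|S|\le s$,*
$$\nu\|h_S\|_1\le2L\,\Phi(h).\tag{4.1}$$

*Proof.* We may assume $h\ne0$. Let $a=\Phi(h)/m>0$ and $H=\{i:|h_i|>La\}$.

Let $T$ be any set with $p|T|\le1/2$. Then $\langle\xi,h_T\rangle$ vanishes with probability at least $1/2$, so zero is a median. Adding a constant therefore cannot decrease its expected absolute value. Conditioning on $\xi_{T^c}$, we get
$$a\ge\mathbb E|\langle\xi,h_T\rangle|\ge p(1-p)^{|T|-1}\|h_T\|_1.\tag{4.2}$$
The second inequality counts only outcomes with exactly one nonzero entry in $\xi_T$.

Let $t=\lfloor\kappa/p\rfloor+1$. Then $\kappa<pt\le\max\{p,2\kappa\}\le1/2$ and $(1-p)^{t-1}\ge1-\kappa$. If $H$ contained a set $T$ of size $t$, then (4.2) would give $a\ge(1-\kappa)\kappa La>a$. Hence $|H|<t$, and (4.2) with $T=H$ gives
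$$(1-\kappa)d\|u\|_1\le\Phi(u)\le\Phi(h).$$
Together with the triangle inequality, this proves the first two claims.

Let $Y=\langle\xi,v\rangle-\mathbb E\langle\xi,v\rangle$ and $\rho^2=\mathbb EY^2=p(1-p)\|v\|_2^2$. We have $\mathbb E|Y|\le4a$. Since $\|v\|_\infty\le La$, independence gives $\mathbb EY^4\le3\rho^4+L^2a^2\rho^2$. If $\rho>La$, then Hölder's inequality yields
$$\rho^6\le(\mathbb E|Y|)^2\,\mathbb EY^4\le64a^2\rho^4,$$
so $\rho\le8a\le La$, a contradiction. Thus $\rho\le La$. The other two claims follow from $|\mathbb E\langle\xi,v\rangle|\le2a$ and $p\le1/2$.

Finally,
$$\|h_S\|_1\le\|u\|_1+\sqrt s\,\|v\|_2\le\frac{\Phi(h)}d\big(2+L\sqrt{2ps}\big)\le\frac{2L\,\Phi(h)}\nu.\qquad∎$$

### 4.2 Uniform Concentration

For $\tau\ge0$, let $\varphi_\tau(t)=\max\{|t|-\tau,0\}$. Define
$$\mathcal T=\{h:\Phi(h)\le2,\ \nu\|h\|_1\le2\}.$$

**Lemma 8.** *For every $\eta>0$ there is $K$ with the following property. If*
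$$d\ge K\log n\quad\text{and}\quad m\ge Ks\log(en/s),\tag{4.3}$$
*then for each fixed $\tau\ge0$, with probability at least $1-e^{-\sqrt d}$,*
$$Z:=\sup_{h\in\mathcal T}\Big|\sum_{j=1}^m\varphi_\tau((Mh)_j)-m\,\mathbb E\varphi_\tau(\langle\xi,h\rangle)\Big|\le\eta.$$

*Proof.* We write $c$ for universal constants. Let $G=M^T\omega$, where $\omega$ is an independent vector of uniform signs. The function $\varphi_\tau$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] therefore give
$$\mathbb EZ\le4\,\mathbb E\sup_{h\in\mathcal T}|\langle h,G\rangle|.$$

Decompose $h\in\mathcal T$ by Lemma 7 with $\kappa=1/4$. Then
$$\|u\|_1\le\frac3d,\qquad\|v\|_2\le\frac{23}{\sqrt{dm}},\qquad\|v\|_1\le\frac2\nu\le\frac2d+2\sqrt{\frac s{dm}}.$$
Let $G_{[s]}$ be the Euclidean norm of the $s$ largest entries of $G$ in absolute value. We bound their contribution to $\langle v,G\rangle$ by Cauchy–Schwarz. Every other entry has absolute value at most $\min\{G_{[1]},G_{[s]}/\sqrt s\}$. Hence
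$$|\langle h,G\rangle|\le\frac{5\,G_{[1]}}d+\frac{25\,G_{[s]}}{\sqrt{dm}}.$$

Each $G_i$ is a sum of independent symmetric variables bounded by one, with total variance $d$. Bernstein's inequality gives $(\mathbb E|G_i|^q)^{1/q}\le c\sqrt{dq}$ for $2\le q\le d$. Taking $q=2\log(en/s)$ and using Hölder's inequality,
$$\mathbb EG_{[s]}\le s^{1/2-1/q}\Big(\sum_i\mathbb E|G_i|^q\Big)^{1/q}\le c\sqrt{ds\log(en/s)}.$$
The same bound holds with $1$ in place of $s$. By (4.3), $\mathbb EZ\le c/\sqrt K$.

We finish with Talagrand's inequality in the following form [4]. If the functions in the supremum take values in $[0,U]$ and have second moments at most $V/m$, then
$$Z\le c\big(\mathbb EZ+\sqrt{Vt}+Ut\big)$$
with probability at least $1-e^{-t}$. Since $\varphi_\tau(\langle\xi,h\rangle)\le|\langle\xi,h\rangle|\le\|h\|_1$, we can take $U=2/\nu$ and $V=4/\nu$. Moreover,
$$\nu^2\ge\frac d2\min\{d,m/s\}\ge \frac{Kd}2.$$
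For $t=\sqrt d$ we thus have $t/\nu\le\sqrt{2/K}$. The bound on $Z$ is at most $\eta$ once $K$ is large. ∎

### 4.3 The Recovery Guarantee

**Theorem 9.** *For every $\varepsilon\in(0,1]$ there are $\alpha,K>0$ such that, under (4.3), the following holds with probability at least $1-1/n-2e^{-\sqrt d}$. For all disjoint $B,F$ with $|B|+2|F|\le\alpha m$, Algorithm 2 with $\gamma=\varepsilon/4$ returns a set $C$ with*
$$|C|\le(1+\varepsilon)\frac{|B|+2|F|}d.$$
*For all $x$ and $r$, every output of Algorithm 1 with $\mu=\varepsilon^2\nu/1024$ satisfies*
$$\|(\hat x-x)_{C^c}\|_1\le4\,\sigma_s(x_{C^c})+\frac{4096}{\varepsilon^2}\cdot\frac{\sqrt{1+ps}}d\,\|r_{F^c}\|_1.$$
*In particular, if $x$ is $s$-sparse and $r$ vanishes outside $F$, then $\hat x_i=x_i$ for every $i\notin C$.*

*Proof.* Let $\kappa=\gamma/2$ and $L=4/\gamma$, and note that $\mu=\gamma^2\nu/64$. Choose $\eta,\alpha>0$ so that
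$$\zeta:=3\eta+11L\sqrt\alpha\le\gamma^2/128.$$
This implies $4\eta+2\alpha\le\gamma$. Let $\tau=L/(m\sqrt\alpha)$. For $K$ large, with the stated probability, the event of Lemma 4 holds with $A=1$ and the event of Lemma 8 holds for both $\varphi_0$ and $\varphi_\tau$. These events depend only on $M$.

Lemma 5 bounds $|C|$. By Lemma 6, it remains to prove (3.3).

Let $h\ne0$ vanish on $C$. By homogeneity, we may assume $\max\{\Phi(h),\nu\|h\|_1\}=1$. Write $h=u+v$ as in Lemma 7. Both $h$ and $v$ belong to $\mathcal T$. Concentration for $\varphi_0$ gives
$$\|Mh\|_1\ge\Phi(h)-\eta.\tag{4.4}$$

The vector $u$ vanishes on $C$. The stopping rule of Algorithm 2 therefore gives
$$\sum_jw_j|(Mu)_j|\le\sum_i|u_i|\sum_{j\in N(i)}w_j\le(1-\gamma)d\|u\|_1\le\Big(1-\frac\gamma2\Big)\Phi(h).\tag{4.5}$$

For $v$, we use $|t|\le\tau+\varphi_\tau(t)$ and $\varphi_\tau(t)\le t^2/(4\tau)$. At most $5\alpha m$ weights are nonzero, and $\mathbb E\langle\xi,v\rangle^2\le2L^2/m^2$. Hence
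$$\sum_jw_j|(Mv)_j|\le2\Big(5\alpha m\tau+\frac{L^2}{2m\tau}+\eta\Big)=11L\sqrt\alpha+2\eta.\tag{4.6}$$

We combine (4.4)–(4.6) and use $1\le\Phi(h)+\nu\|h\|_1$ to obtain
$$\sum_j(1-w_j)|(Mh)_j|\ge\frac\gamma2\Phi(h)-\zeta\ge\frac\gamma4\Phi(h)-\zeta\nu\|h\|_1.$$
By (4.1), the first term on the right is at least $\gamma^2\nu\|h_S\|_1/32=2\mu\|h_S\|_1$. Since $\zeta\nu\le\mu/2$, this proves (3.3). ∎

Taking $F=\emptyset$ and $r=-M_{B^c}x$ gives $y=0$ and $\hat x=0$. We obtain the following strengthening of Theorem 3.

**Corollary 10.** *On the event of Theorem 9, let $|B|\le\alpha m$. In linear time we can find a set $C$ with $|C|\le(1+\varepsilon)|B|/d$ such that every $s$-sparse $x$ satisfies*
$$\|x_{C^c}\|_1\le\frac4\mu\|M_{B^c}x\|_1.$$

**Remark 1.** Algorithm 1 does not use $F$. For a given $r$, we may therefore apply Theorem 9 with $F$ indexing the $f$ largest entries of $r$, for every admissible $f$ at once.

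## 5 Large Erasure Fractions

We now let $F=\emptyset$ and allow $|B|\le\beta m$ for any fixed $\beta<1$. The rows that meet lost columns may then be a large part of the surviving data. We delete them before decoding.

> **Algorithm 3: Pruned decoding.**
> *Input:* $M$, $B$, $y$, and $\gamma\in(0,1)$.
> Start with $C=\emptyset$ and $R=B^c$. While some $i\notin C$ has $|N(i)\cap R|<\gamma d$, add $i$ to $C$ and remove $N(i)$ from $R$.
> Run Algorithm 1 on the rows in $R$, with $\mu=\gamma d/2$, to obtain $\hat x$.
> *Output:* $C$ and $\hat x$.

Fix $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. In this section we set
$$A=1+2\log\frac1{1-\beta},\qquad\gamma=\frac{\varepsilon e^{-A}}4,\qquad\eta=\frac\gamma{64}.$$
The next two lemmas assume the event of Lemma 4 with these parameters.

**Lemma 11.** *Let $|B|\le\beta m$ and $\Lambda=-\log(1-|B|/m)$. Then $|C|\le(1+\varepsilon)\Lambda/p$.*

*Proof.* Otherwise, let $S$ consist of the first $t=\lfloor(1+\varepsilon)\Lambda/p\rfloor+1$ columns added. Put $a=pt$, so that $(1+\varepsilon)\Lambda<a\le A$. Each addition removes fewer than $\gamma d$ rows from $R$. By (3.1),
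$$(1-\eta)m(1-e^{-a})\le|N(S)|\le|B|+\gamma dt=m(1-e^{-\Lambda}+\gamma a).$$
Thus $e^{-\Lambda}-e^{-a}\le(\gamma+\eta)a\le2\gamma a$. This contradicts
$$e^{-\Lambda}-e^{-a}\ge e^{-A}(a-\Lambda)>e^{-A}\frac{\varepsilon a}{1+\varepsilon}\ge2\gamma a.\qquad∎$$

The next proof adapts the collision argument of Berinde et al. [3].

**Lemma 12.** *If $ps\le\gamma/32$, then for every $h$ vanishing on $C$ and every $S$ with $|S|\le s$,*
$$\|M_Rh\|_1\ge\gamma d\,\|h_S\|_1-\frac{\gamma d}4\|h\|_1.$$

*Proof.* Relabel the columns so that $|h_1|\ge|h_2|\ge\cdots$. It suffices to treat $S=\{1,\dots,s\}$. For $j\in N(S)$, let $i(j)\in S$ be the first column with a one in row $j$. Then
$$|(Mh)_j|\ge\sum_{i\in S}M_{ji}|h_i|-2\sum_{i\ne i(j)}M_{ji}|h_i|.$$
Let $c_i$ count the rows $j\in N(i)\cap N(S)$ with $i\ne i(j)$. Every column outside $C$ has at least $\gamma d$ ones in $R$. Summing over $j\in R\cap N(S)$ therefore gives
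$$\|M_Rh\|_1\ge\gamma d\,\|h_S\|_1-2\sum_ic_i|h_i|.\tag{5.1}$$

Let $\delta=\gamma/16$. By (3.2), every set of $t\le2s$ columns has at most $\delta dt$ collisions. For $t\le s$, this shows $\sum_{i\le t}c_i\le\delta dt$.

For $t>s$, divide $\{s+1,\dots,t\}$ into $\lceil t/s\rceil-1$ blocks of size at most $s$. Each block $P$ satisfies
$$\sum_{i\in S\cup P}c_i\le\operatorname{col}(S\cup P)\le2\delta ds.$$
Hence $\sum_{i\le t}c_i\le2\delta dt$ for every $t$. Since $|h_i|$ is nonincreasing, summation by parts gives $\sum_ic_i|h_i|\le2\delta d\|h\|_1$. Substituting into (5.1) completes the proof. ∎

**Theorem 13.** *For every $\varepsilon\in(0,1]$ and $\beta\in(0,1)$ there is $K$ with the following property. Suppose $d\ge K\log n$ and $s\le m/(Kd)$. With probability at least $1-1/n$, for every $B$ with $|B|\le\beta m$ and all $x,r$, the output of Algorithm 3 satisfies*
$$|C|\le(1+\varepsilon)\frac md\log\frac1{1-|B|/m}$$
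*and*
$$\|(\hat x-x)_{C^c}\|_1\le4\,\sigma_s(x_{C^c})+\frac8{\gamma d}\|r\|_1.$$

*Proof.* Take $K=24A\eta^{-2}$. Then Lemma 4 applies and $ps\le1/K\le\gamma/32$. Lemma 11 gives the first bound.

For the second, apply Lemma 6 with $R^c$ as the erased set and $F=\emptyset$. Since $N(C)\subseteq R^c$, the weights (2.1) are the indicator of $R^c$. Lemma 12 is then exactly (3.3) with $\mu=\gamma d/2$. ∎

## 6 Limits of Partial Recovery

### 6.1 Optimality of Theorem 9

Consider any deterministic decoder with input $(M,B,y)$. We call $C$ *valid* for $(B,F)$ if the output agrees with $x$ outside $C$ whenever $x$ has at most one nonzero entry and $r$ vanishes outside $F$.

**Theorem 14.** *Let $D$ be a positive integer such that every column of $M$ has at most $D$ ones, and let $b+2f\le m$. For every deterministic decoder there are disjoint sets $B,F$, with $|B|\le b$ and $|F|\le f$, for which every valid $C$ satisfies*
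$$|C|\ge\frac{b+2f}{D+1}-2.$$

*Proof.* Choose disjoint sets of columns $S_1$ and $S_2$ of sizes $\lfloor b/D\rfloor$ and $\lfloor2f/(D+1)\rfloor$. Let $B=N(S_1)$. The columns in $S_1$ are then completely erased, so $S_1\subseteq C$.

For $i\in S_2$, split $N(i)\setminus B$ into two parts $F_i^0,F_i^1$, each of size at most $(D+1)/2$. Let $y$ be the indicator vector of $F_i^0$. This observation arises from $x=0$ by corrupting $F_i^0$. It also arises from the $i$th standard basis vector by corrupting $F_i^1$. The decoder gets coordinate $i$ wrong in at least one of these cases. Let $F_i$ be the corrupted set in such a case.

The set $F=\bigcup_{i\in S_2}F_i$ has size at most $f$, and every $C$ that is valid for $(B,F)$ contains $S_2$. ∎

By Lemma 4, we can take $D+1\le(1+\varepsilon)d$ when $K$ is large. The leading term $(b+2f)/d$ in Theorem 9 is therefore sharp.

The other parameters are optimal up to constants even when $B=F=\emptyset$, in which case $C=\emptyset$.

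- **Sample size.** A uniform bound $\|\hat x-x\|_1\le4\sigma_s(x)$ requires $m=\Omega(s\log(en/s))$ for any matrix and decoder [7, Chapter 11].
- **Density.** If $d\le\frac14\log n$, each column is empty with probability at least $e^{-2d}\ge n^{-1/2}$. With high probability, some column is then empty.
- **Noise.** Put random signs on $s$ columns, each having at most $2d$ ones. A row that meets $k$ of these columns contributes at most $\sqrt k$ to $\mathbb E\|Mx\|_1$. Some choice of signs therefore has $\|Mx\|_1\le\min\{2ds,\sqrt{2dsm}\}\le3\nu\|x\|_1$. The observation $y=0$ arises from both $x$ and $-x$, with noise $r=\mp Mx$. In one of these cases the error is at least $\|x\|_1\ge\|r\|_1/(3\nu)$.

### 6.2 Identifiability at Every Erasure Fraction

We call a coordinate $i$ *ambiguous* for $B$ if there are $s$-sparse vectors $x,x'$ with $M_{B^c}x=M_{B^c}x'$ and $x_i\ne x_i'$. Let $U(\beta)$ be the largest number of ambiguous coordinates over all $B$ with $|B|\le\beta m$.

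When $s\gg1/p$, the adversary can do better than erasing whole columns. It can keep the rows on which positive and negative coefficients cancel. Define
$$Q(\lambda)=\frac1{2\pi}\int_0^{2\pi}e^{-\lambda(1-\cos\theta)}\,d\theta=e^{-\lambda}I_0(\lambda),$$
where $I_0$ is the modified Bessel function. This is the probability that two independent Poisson$(\lambda/2)$ variables are equal. It decreases continuously and strictly from $1$ to $0$. Let $\lambda_\beta$ solve $Q(\lambda_\beta)=1-\beta$.

**Theorem 15.** *Fix $\beta\in(0,1)$, and let $m\to\infty$ and $p\to0$.*

*(a) If $ps\to0$ and $d/\log n\to\infty$, then $p\,U(\beta)\to\log\frac1{1-\beta}$ in probability.*

*(b) If $ps\to\infty$ and $s\log(en/s)=o(m)$, then $p\,U(\beta)\to\lambda_\beta$ in probability.*

*Proof.* (a) The set $C$ of Theorem 13 contains every ambiguous coordinate, which gives the upper bound. For the lower bound, fix $0<\lambda<\log\frac1{1-\beta}$ and a set $S$ of $\lfloor\lambda/p\rfloor$ columns. Then $|N(S)|/m\to1-e^{-\lambda}<\beta$ in probability. Erasing $N(S)$ makes all of $S$ ambiguous.

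(b) For the lower bound, fix $0<\lambda<\lambda_\beta$. Let $x$ have $\lfloor\lambda/(2p)\rfloor$ entries equal to $1$, equally many equal to $-1$, and zeros elsewhere. It is eventually $s$-sparse, and $\mathbb P(\langle\xi,x\rangle=0)\to Q(\lambda)>1-\beta$. With high probability, $Mx$ has at most $\beta m$ nonzero entries. Erasing those rows makes $x$ indistinguishable from zero.

For the upper bound, fix $\lambda>\lambda_\beta$ and let $t=\lceil\lambda/p\rceil$. We first show that every $h$ with at least $t$ nonzero entries satisfies
$$\mathbb P(\langle\xi,h\rangle=0)\le Q(tp(1-p)).\tag{6.1}$$
This is a Poisson-type Littlewood–Offord inequality, as in Fox, Kwan and Sauermann [8]. We include the standard Fourier proof.

Suppose $h_1,\dots,h_t\ne0$, and condition on $\xi_i$ for $i>t$. Choose a $\mathbb Q$-linear functional on the rational span of $h_1,\dots,h_t$ that sends them to nonzero integers $a_1,\dots,a_t$. Applying it to $\sum_{i\le t}h_i\xi_i$ cannot decrease the largest point probability. Let $\chi(\theta)=1-p+pe^{\mathrm i\theta}$. By Fourier inversion and Hölder's inequality, that probability is at most
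$$\frac1{2\pi}\int_0^{2\pi}\prod_{i\le t}|\chi(a_i\theta)|\,d\theta\le\frac1{2\pi}\int_0^{2\pi}|\chi(\theta)|^t\,d\theta.$$
Since $|\chi(\theta)|\le\exp(-p(1-p)(1-\cos\theta))$, this proves (6.1).

Next, consider the sets $\{\xi:\langle\xi,h\rangle=0\}$ for $2s$-sparse $h$. For a fixed support their VC dimension is at most $2s$, because shattered points must have linearly independent restrictions to that support. Summing Sauer's bound over the $\binom n{2s}$ supports shows that the whole family has VC dimension $O(s\log(en/s))=o(m)$. By the Vapnik–Chervonenkis theorem [14], the empirical frequencies of these sets among the rows of $M$ converge uniformly to their probabilities.

The right side of (6.1) tends to $Q(\lambda)<1-\beta$. With high probability, for every $B$ with $|B|\le\beta m$, every $2s$-sparse vector in $\ker M_{B^c}$ therefore has fewer than $t$ nonzero entries.

We finish with an argument from [10, Section 2.2]. A generic linear combination of two such kernel vectors has the union of their supports as its support. This union has size less than $2t\le2s$, so by the previous paragraph it has size less than $t$. By induction, the union of all such supports has size less than $t$. It contains every ambiguous coordinate, so $U(\beta)<t$. ∎

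Part (a) shows that the count in Theorem 13 is sharp. Part (b) shows that its restriction on $s$ cannot be dropped, since $I_0(\lambda)>1$ for $\lambda>0$ implies $\lambda_\beta>\log\frac1{1-\beta}$. As $\beta\to1$, we have $\lambda_\beta\sim1/(2\pi(1-\beta)^2)$.

## 7 Conclusion and Open Problems

We showed that partial sparse recovery from sparse Bernoulli designs is possible in polynomial time. When a small constant fraction of the samples is attacked, a standard linear program loses essentially as few coefficients as any deterministic decoder, and it needs only the optimal order of samples. Two questions remain.

**Dense signals with most samples erased:** Our efficient decoders do not cover $s\gg m/d$ together with a large erasure fraction. Theorem 15(b) determines how many coefficients are lost in this regime. We do not know whether a polynomial-time algorithm can match that count.

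**Faster decoding:** The exceptional set for erasures can be found in linear time, but the estimate requires a linear program. It would be useful to obtain the guarantee of Theorem 9 in time nearly linear in the number of ones in $M$.
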